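# Precise Analysis of Standard and Robust Accuracies for Multiclass Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training protects a classifier against small input perturbations, but its effect on accuracy depends delicately on the sample size and on the geometry of the attack. Javanmard and Soltanolkotabi determined this effect exactly for two Gaussian classes whose mean is an eigenvector of a shared covariance. Later exact results also concern two classes. We develop the theory for any fixed number of Gaussian classes, with arbitrary means, a different covariance for each class, and a general attack norm. When the sample size is proportional to the dimension, we obtain a sharp threshold for robust separability and the standard and robust accuracies of the max-margin, ridge-regularized and unregularized adversarial estimators. All answers come from one deterministic variational problem, in which the adversary is represented by a convex body in the space of logits.

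## 1 Introduction

A classifier that is accurate on clean inputs can fail under very small perturbations. The usual remedy is to minimize the worst-case loss over perturbations of each training point [MMS+]. This can raise or lower accuracy, depending on the amount of data and the attack norm, so comparing procedures requires exact formulas.

Javanmard and Soltanolkotabi [JS, Theorems 6.1, 6.3, 6.4] found such formulas for the two classes $\mathsf N(\pm\mu,\Sigma)$, with $\mu$ an eigenvector of $\Sigma$. They located the ratio of sample size to dimension at which robust separability is lost, and computed both accuracies on either side of it.

Their analysis rests on a property of two classes: the worst perturbation lowers every margin by the same number. With three or more classes, the adversary chooses for each point which wrong classes to favor, and by how much. For the cross-entropy loss this maximization has no closed form. It depends on the whole image of the attack set under the weight matrix.

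We show that an exact theory still exists. For example, take $K$ equally likely classes with identity covariance, whose means form a centered regular simplex of edge length $\sqrt2V$. Under Euclidean attacks of radius $\varepsilon>0$, robust separability is lost exactly at the ratio

$$
\delta_*=\max_{|t|\le1}\frac{(K-1)(1-t^2)}{\mathbb E\,\mathrm{dist}^2\big(tVe_1+g,\ \{v\in\mathbb R^K: v_1-v_l\ge\sqrt2\varepsilon\ \ \forall l>1\}\big)},\qquad g\sim\mathsf N(0,I_K).\tag{1.1}
$$

### 1.1 Contributions

We extend all three parts of the theory in [JS] to $K$ classes. The means need not be related to the covariances, and the covariances need not be equal or commute. We do not assume that any spectral distribution, spherical width or Moreau envelope converges.

Theorem 4.1 gives the optimal robust margin and a sharp separability threshold. Above the threshold no robust separator exists, even one with vanishing margin.

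Theorems 4.2–4.4 characterize the max-margin, ridge and unregularized estimators. They apply to the exact minimax loss. Uniqueness for the limiting problem is not assumed: we prove that all near-optimal solutions give the same prediction. For the unregularized estimator, we show that the limits of large dimension and vanishing ridge can be exchanged.

For $\ell_p$ attacks, the threshold, margin and standard accuracy are obtained for all $K$ and $1\le p\le\infty$. Robust accuracy is obtained for all $K$ when $p\ge2$, and for all $p$ when $K=2$. Section 7 lists what is not covered.

### 1.2 Related work

**Exact analyses of adversarial training.** Taheri, Pedarsani and Thrampoulidis [TPT] treat ridge-regularized training with two classes and a general shared covariance. Tanner et al. [TVLK] and Vilucchio et al. [VTLK] study structured attacks and regularizers for binary labels generated by a linear teacher. Sabelli [Sab] analyzes stochastic gradient dynamics under $\ell_2$ attacks for two classes. To our knowledge, no earlier work gives exact proportional asymptotics for adversarial training with more than two classes.

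**Multiclass learning without an adversary.** Loureiro et al. [LSG+] analyze $K$ Gaussian classes with general covariances. They assume that their fixed-point equations have a unique solution, and study separability through vanishing regularization. Asgari, Montanari and Saeed [AMS] describe convex multi-index estimators by an infinite-dimensional variational problem. The matrix second-moment constraint below follows theirs, and a scalar version appears in [MRSY].

A convex Gaussian min-max theorem for matrix variables appeared recently [Mat], and we do not claim matrix comparison itself as new. We prove directly a version that carries the attack body. It uses Gaussian conditioning [Bol], in the exact form of [Lu, Ree], and the idea of studying an estimator through an algorithm that converges to it [BM].

## 2 Problem formulation

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a set $A$, let $h_A(v)=\sup_{a\in A}\langle a,v\rangle$ and $\mathrm{rad}(A)=\sup_{a\in A}|a|$. Its Gaussian width is $\omega(A)=\mathbb Eh_A(g)$, with $g$ standard Gaussian. Let $\mathbb V=\{v\in\mathbb R^K:\sum_lv_l=0\}$, with orthogonal projector $\Pi$. Positive constants $c,C$ do not depend on the dimension. "With high probability" (w.h.p.) means with probability tending to one.

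### 2.1 Adversarial training for multiclass classification

We observe $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\le n$. A matrix $\Theta=[\theta_1,\dots,\theta_K]$ predicts $\arg\max_k\langle\theta_k,x\rangle$. We always center the columns, so that the rows lie in $\mathbb V$. Centering changes no prediction and does not increase $|\Theta|$.

The attack set $B\subset\mathbb R^d$ is compact, convex and symmetric. For $\lambda\ge0$, the estimator $\widehat\Theta_\lambda$ minimizes

$$
L_\lambda(\Theta)=\frac1n\sum_{i=1}^n\max_{z\in B}\ell_{y_i}\big(\Theta^\top(x_i+z)\big)+\frac\lambda2|\Theta|^2 .
$$

**Assumption 1 (Loss).** The functions $\ell_k:\mathbb V\to\mathbb R$ are fixed and convex, and

$$
|\ell_k(v)-\ell_k(v')|\le C(1+|v|+|v'|)|v-v'|,\qquad \ell_k(v)\ge c\max_{l\in[K]}(v_l-v_k).
$$

Examples are the hinge loss $\max_{l\ne k}(1+v_l-v_k)_+$, its square, and the cross-entropy $\log\sum_le^{v_l-v_k}$.

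A loss is *regular* if, in addition, $\ell_k$ is Lipschitz, strictly convex, nonincreasing in each difference $v_k-v_l$ ($l\neq k$), and tends to zero when all these differences tend to $+\infty$. Cross-entropy is regular.

### 2.2 Data model and asymptotic setting

Given the labels, the $x_i\sim\mathsf N(\mu_{y_i},\Sigma_{y_i})$ are independent. We take the class sizes $n_k$ to be deterministic. Independent random labels are covered by conditioning.

**Assumption 2 (Asymptotic setting).** The number $K$ is fixed and $d\to\infty$.

- (a) $n/d\to\delta\in(0,\infty)$ and $n_k/n\to\pi_k>0$.
- (b) $|\mu_k|\le C$ and $cI\preceq\Sigma_k\preceq CI$.
- (c) $\|z\|_1\le C\sqrt d$ for all $z\in B$.

We call $B$ *bounded* if $\mathrm{rad}(B)\le C$, and *thick* if it contains $cd^{-1/2}[-1,1]^d$. The scaling of [JS] corresponds to the $\ell_p$ ball of radius $\varepsilon d^{1/p-1/2}$. This ball satisfies (c) for every $p$, is thick when $\varepsilon>0$, and is bounded when $p\ge2$.

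### 2.3 Standard and robust accuracies

The robust accuracy $\mathsf{RA}$ is the probability that a fresh point is classified correctly under every attack in $B$. A point $x$ of class $k$ has this property when $\langle\theta_k-\theta_l,x\rangle>h_B(\theta_k-\theta_l)$ for all $l\ne k$. Hence

$$
\mathsf{RA}=\sum_k\pi_k\,\mathbb P\Big(\langle m_k+Q_k^{1/2}g,\ e_k-e_l\rangle>h(e_k-e_l)\ \ \forall l\ne k\Big),\tag{2.1}
$$

where $m_k=\Theta^\top\mu_k$, $Q_k=\Theta^\top\Sigma_k\Theta$ and $h(v)=h_B(\Theta v)$. The standard accuracy $\mathsf{SA}$ is (2.1) with $h=0$.

## 3 Prelude: robust separability and a deterministic problem

The *robust margins* of $\Theta$ are

$$
\mathsf m_{il}(\Theta)=\langle\theta_{y_i}-\theta_l,x_i\rangle-h_B(\theta_{y_i}-\theta_l),\qquad l\ne y_i .
$$

They are concave and positively homogeneous in $\Theta$. Put $\kappa_n=\max_{|\Theta|\le1}\min_{i,l}\mathsf m_{il}(\Theta)$. The data are *robustly separable* if $\kappa_n>0$. The *max-margin estimator* $\widetilde\Theta$ then minimizes $|\Theta|$ subject to all margins being at least one, so $|\widetilde\Theta|=1/\kappa_n$.

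Our formulas optimize over the following objects, which do not involve the data.

**Definition 3.1 (State).** Fix $q\in[1,\infty]$. A *state* $\mathsf s$ consists of an integer $T$ and

- a square-integrable random weight matrix $\Theta$, jointly distributed with mutually independent standard Gaussian matrices $H_1,\dots,H_K\in\mathbb R^{d\times T}$;
- for each $k$, a random pair $(g_k,w_k)\in\mathbb R^K\times\mathbb R^T$ with $g_k$ standard Gaussian and $\mathbb Ew_kw_k^\top\preceq I$.

Its parameters are

$$
m_k=\mathbb E\Theta^\top\mu_k,\quad Q_k=\mathbb E\Theta^\top\Sigma_k\Theta,\quad M_k=\frac{\mathbb E\Theta^\top\Sigma_k^{1/2}H_k}{\sqrt{\pi_k\delta d}},\quad h(v)=\|h_B(\Theta v)\|_{L^q}.
$$

We require $h$ to be finite. It is then the support function of a symmetric compact convex set $\mathcal A\subset\mathbb V$, the *attack body*. The *logits* of the state are

$$
v_k=m_k+Q_k^{1/2}g_k+M_kw_k,
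$$

and its *margins* are $\langle v_k,e_k-e_l\rangle-h(e_k-e_l)$ for $l\neq k$. We define $\mathsf{SA}(\mathsf s)$ and $\mathsf{RA}(\mathsf s)$ by (2.1).

The vector $m_k+Q_k^{1/2}g_k$ represents the logits of a test point, and $M_kw_k$ is the displacement obtained by fitting the training set. Any $q$ is allowed. For $\ell_p$ attacks the dual exponent is convenient. Define

$$
\mathsf D_\lambda(\mathsf s)=\sum_k\pi_k\,\mathbb E\max_{\zeta\in\mathcal A}\ell_k(v_k+\zeta)+\frac\lambda2\mathbb E|\Theta|^2,\qquad \mathsf D^*_\lambda=\inf_{\mathsf s}\mathsf D_\lambda(\mathsf s),
$$

$$
\bar\kappa_d(\delta)=\sup\{\kappa\ge0:\ \text{some state with }\mathbb E|\Theta|^2\le1\text{ has all margins}\ge\kappa\text{ a.s.}\}.
$$

**Definition 3.2 (Prediction).** Let $\mathsf d_\psi(\mathsf s,\widehat\Theta)^2=\mathbb E(\psi(\Theta)-\psi(\widehat\Theta))^2$, where only the state's $\Theta$ is averaged. A sequence of states *predicts* $\widehat\Theta$ if $\mathsf d_\psi\to0$ in probability for every deterministic sequence of 1-Lipschitz functions $\psi$. It is *nondegenerate* if $\mathbb E|\theta_k-\theta_l|^2\ge c$ for all $k\ne l$.

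**Lemma 3.3.** *If nondegenerate states $\mathsf s$ with $\mathbb E|\Theta|^2\le C$ predict $\widehat\Theta$, then $\mathsf{SA}(\widehat\Theta)-\mathsf{SA}(\mathsf s)\to0$ in probability. The same holds for $\mathsf{RA}$ if $B$ is bounded and $q\le2$.*

*Proof.* The Lipschitz functions $\langle\Theta v,\mu_k\rangle$, $|\Sigma_k^{1/2}\Theta v|$ and, for bounded $B$, $h_B(\Theta v)$ show that the parameters in (2.1) agree asymptotically. Each Gaussian difference in (2.1) has variance at least $c$, hence bounded density. So (2.1) is uniformly continuous in these parameters. ∎

Our statements about robust accuracy use the condition

$$
B\text{ is bounded and }q\le2,\quad\text{or}\quad K=2.\tag{R}
$$

## 4 Main results

Assumptions 1 and 2 are in force throughout.

### 4.1 Phase transition for robust data separability

Shrinking $w_k$ shows that $\bar\kappa_d$ is nonincreasing in $\delta$. Set

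$$
\delta_*^-=\sup\{\delta:\liminf_d\bar\kappa_d(\delta)>0\},\qquad \delta_*^+=\sup\{\delta:\limsup_d\bar\kappa_d(\delta)>0\}.
$$

These numbers can differ only because the model may oscillate with $d$. They agree whenever $\bar\kappa_d$ converges, which by Helly's theorem happens along a subsequence of any sequence of models.

**Theorem 4.1.**

*(a) $\kappa_n-\bar\kappa_d(\delta)\to0$ in probability. In particular, if $\delta<\delta_*^-$, the data are robustly separable w.h.p.*

*(b) Suppose $B$ is thick or $K=2$. If $\delta>\delta_*^+$, the data are not robustly separable w.h.p.*

### 4.2 Precise characterization of SA and RA in the separable regime

**Theorem 4.2.** *Suppose $\liminf_d\bar\kappa_d(\delta)>0$, as holds when $\delta<\delta_*^-$. Let $\mathsf s$ be any sequence of states with all margins at least one a.s. and $\mathbb E|\Theta|^2=\bar\kappa_d(\delta)^{-2}+o(1)$.*

*(a) The states are nondegenerate and predict $\widetilde\Theta$.*

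*(b) $\mathsf{SA}(\widetilde\Theta)-\mathsf{SA}(\mathsf s)\to0$ in probability. Under (R), the same holds for $\mathsf{RA}$.*

### 4.3 Precise characterization of SA and RA in the non-separable regime

We begin with ridge regularization, for which the result holds at every $\delta$.

**Theorem 4.3.** *Fix $\lambda>0$, and let $\mathsf s_\lambda$ be any sequence of states with $\mathsf D_\lambda(\mathsf s_\lambda)=\mathsf D_\lambda^*+o(1)$.*

*(a) $\min L_\lambda-\mathsf D_\lambda^*\to0$ in probability, and $\mathsf s_\lambda$ predicts $\widehat\Theta_\lambda$.*

*(b) If the states are nondegenerate, then $\mathsf{SA}(\widehat\Theta_\lambda)-\mathsf{SA}(\mathsf s_\lambda)\to0$ in probability. The same holds for $\mathsf{RA}$ if $B$ is bounded and $q\le2$, or if $K=2$ and the loss is regular.*

The next theorem removes the ridge.

**Theorem 4.4.** *Let the loss be regular. Suppose there are $R_0,c_0>0$ such that, for each sufficiently small $\lambda$ and all large $d$, the state $\mathsf s_\lambda$ satisfies*

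$$
\mathbb E|\Theta|^2\le R_0^2,\qquad \max_{j,k}\min_{l\ne k}\langle m_j,e_k-e_l\rangle\ge c_0,\qquad \min_{k\neq l}\mathbb E|\theta_k-\theta_l|^2\ge c_0.\tag{4.1}
$$

*(a) W.h.p. $L_0$ has a minimizer. Any choice $\widehat\Theta_0$ of minimizer satisfies, for every $\eta>0$,*

$$
\lim_{\lambda\downarrow0}\limsup_{d\to\infty}\mathbb P\big(|\widehat\Theta_0-\widehat\Theta_\lambda|>\eta\big)=0 .
$$

*(b) The same limit holds for $|\mathsf{SA}(\widehat\Theta_0)-\mathsf{SA}(\mathsf s_\lambda)|$ and, under (R), for $|\mathsf{RA}(\widehat\Theta_0)-\mathsf{RA}(\mathsf s_\lambda)|$.*

*(c) Join classes $k$ and $l$ if $\delta(\pi_k+\pi_l)$ exceeds the threshold $\delta_*^+$ of their two-class problem. If this graph is connected, the first condition in (4.1) holds automatically. In particular, it holds when $K=2$ and $\delta>\delta_*^+$.*

The first condition is necessary for a bounded minimizer to exist, since $|\widehat\Theta_\lambda|\le|\widehat\Theta_0|$. The other two exclude ties. Some such condition is needed, because a strong adversary makes the estimator zero. For two classes with opposite means, they say only that the predicted standard accuracy stays away from $1/2$.

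## 5 Results for special cases

The proofs for this section are in Appendix B.

### 5.1 Results for $\ell_p$ perturbation with isotropic features

**Corollary 5.1.** *Let $\Sigma_k=I$, let $B$ be the $\ell_p$ ball of radius $\varepsilon d^{1/p-1/2}$, and let $1/p+1/q=1$. Suppose the empirical law of the rows of $\sqrt d[\mu_1,\dots,\mu_K]$ converges in $W_2$ to the law of $\mathsf a\in\mathbb R^K$.*

*Then $(\Theta,H_1,\dots,H_K)$ in Definition 3.1 may be replaced by a random vector $\vartheta\in\mathbb V$, jointly distributed with $\mathsf a$ and with standard Gaussian vectors $\eta_k$, where $\mathsf a,\eta_1,\dots,\eta_K$ are independent. The parameters become*

$$
m_k=\mathbb E\,\mathsf a_k\vartheta,\quad Q_k=\mathbb E\vartheta\vartheta^\top,\quad M_k=\frac{\mathbb E\vartheta\eta_k^\top}{\sqrt{\pi_k\delta}},\quad h(v)=\varepsilon\|\langle\vartheta,v\rangle\|_{L^q},
$$

*and $\mathbb E|\Theta|^2$ becomes $\mathbb E|\vartheta|^2$. The problem no longer depends on $d$, and $\delta_*^-=\delta_*^+$.*

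Under $\ell_\infty$ attacks, the attack body is therefore the zonoid with support function $\varepsilon\mathbb E|\langle\vartheta,v\rangle|$. For two classes it is an interval. If also $\mu_1=-\mu_2$, the threshold reduces to

$$
\delta_*=\sup_\vartheta\frac{(\mathbb E\vartheta\eta)^2}{\mathbb E\big(\varepsilon\|\vartheta\|_{L^q}-\mathbb E\,\mathsf a_1\vartheta+\|\vartheta\|_{L^2}\,g\big)_+^2},\tag{5.1}
$$

with scalar $\vartheta,\eta,g$. This is the threshold of [JS] in scale-invariant form.

### 5.2 Results for $\ell_2$ perturbation with symmetric classes

**Corollary 5.2.** *Let $\Sigma_k=I$ and $\pi_k=1/K$, and let the means have Gram matrix $V^2\Pi$ with $V>0$. If $B$ is the Euclidean ball of radius $\varepsilon>0$, then $\delta_*^-=\delta_*^+$ is given by (1.1).*

## 6 Proof sketch and mathematical challenges

**Step I: Reduction to the deterministic problem.** A smoothed ridge problem can be solved approximately with $O(\log n)$ multiplications by the data matrix. These reveal few Gaussian vectors, from which we build a state. A fixed-point argument couples every other state to the dual solution and shows that it cannot do better.

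**Step II: From soft to hard constraints.** Step I controls average losses, whereas separability concerns every point. We show that small average violations can be removed at small cost, both for the data and for states.

**Step III: Sharpness of the threshold.** A random shift of size $t$ in the class means changes the law of the data only as much as a shift of size $t^2$. But if the set of separators has large Gaussian width, one of its members gains margin of order $t$. Holding out some samples forces this width to be large. Separability at one ratio therefore gives a positive margin at every smaller ratio.

**Step IV: Removing the ridge.** The same shift shows that the near-minimizers of $L_0$ have small width. We then set aside rare samples that are classified very confidently. They contribute little to the loss, but their remaining independent noise distinguishes any two distant near-minimizers.

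## 7 Discussion

Several cases remain outside our results.

- For $K\ge3$ and unbounded $B$, such as $\ell_p$ balls with $p<2$, we do not determine robust accuracy against $B$. The proof of Lemma 3.3 still gives it against any bounded test attack.
- For $K\ge3$, two groups of classes may be separable although the full sample is not. A regular loss then has no unregularized minimizer, and we describe only the ridge estimator.
- Unlike the two-class statements in [JS], ours assume well-conditioned covariances, exclude the exponential loss, and cover hinge-loss minimization only with a ridge.

## Appendix A. Proofs of the main results

Let $X$ be the $n\times d$ data matrix. Its class-$k$ block is $\mathbf 1\mu_k^\top+Z_k\Sigma_k^{1/2}$, with $Z_k$ standard Gaussian. W.h.p. $\|X\|$ and $\|Z_k\|$ are at most $C\sqrt n$, and so the empirical class means $\bar x_k$ are bounded. We use these bounds without further comment.

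For a symmetric compact set $\mathcal A\subset\mathbb V$, Assumption 1 gives

$$
\max_{\zeta\in\mathcal A}\ell_k(v+\zeta)\ge c\,\mathrm{rad}(\mathcal A)-C|v|.\tag{A.1}
$$

For any state and any $a\in\mathbb R^K$, Cauchy–Schwarz gives

$$
|M_k^\top a|^2+\mathbb E\langle v_k,a\rangle^2\le C\,\mathbb E|\Theta a|^2.\tag{A.2}
$$

Thus, for fixed $\lambda>0$, states with bounded objective have bounded parameters. Also $\bar\kappa_d\le C$, and states with margins at least one are nondegenerate.

### A.1 Technical lemmas

These lemmas are proved in Appendix C.

**Lemma A.1 (Adaptive queries).** *Suppose an algorithm accesses the $Z_k$ only through at most $T\le\min(n_k,d)$ adaptive products of each form $Z_ke$ and $Z_k^\top f$. There are matrices $E_k,F_k$ with $T$ orthonormal columns, whose ranges contain the respective queries, and mutually independent standard Gaussian matrices $G_k\in\mathbb R^{n_k\times T}$, $H_k\in\mathbb R^{d\times T}$, such that*

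$$
Z_kE_k=G_k+F_kH_k^\top E_k-F_kN_k,\qquad Z_k^\top F_k=H_k+E_kG_k^\top F_k-E_kN_k^\top,
$$

*where $\mathbb E|N_k|^2=T^2$.*

**Lemma A.2 (Uniform averages).** *Let $\xi_i\sim\mathsf N(b_i,\Sigma)$, $i\le m$, be independent, with $m\to\infty$ and with $|b_i|$ and $\|\Sigma\|$ bounded. Let $A$ be deterministic with bounded radius, and let $\phi$ be 1-Lipschitz. Then*

$$
\sup_{\theta\in A}\Big|\frac1m\sum_i\big[\phi(\langle\theta,\xi_i\rangle)-\mathbb E\phi(\langle\theta,\xi_i\rangle)\big]\Big|\le\frac{C\omega(A)}{\sqrt m}+o_P(1),
$$

$$
\sup_{\theta\in A}\frac1m\sum_i\langle\theta,\xi_i-b_i\rangle^2\le C\Big(\mathrm{rad}(A)^2+\frac{\omega(A)^2}m\Big)+o_P(1).
$$

*Here $C$ depends only on the bound on $\|\Sigma\|$, and the errors are uniform over such $A$ and $b_i$.*

For nonnegative weights $a=(a_{kl})_{k\ne l}$, put $p_k(a)=\sum_la_{kl}(e_k-e_l)$. For a set $\mathcal C$ of matrices, write $\mathcal Cv=\{\Theta v:\Theta\in\mathcal C\}$.

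**Lemma A.3 (Shifting the means).** *Let $\chi_k\sim\mathsf N(0,\Sigma_k/n_k)$ be independent of each other and of the data. For $t\in(0,1]$, let $X^t$ be obtained by adding $t\chi_k$ to every point of class $k$.*

*(a) There is $X'$ with the law of $X$ that differs from $X^t$ by one vector per class, each of norm at most $Ct^2$ w.h.p.*

*(b) Let $\mathcal C$ be a nonempty compact set of bounded radius, determined by $X$. Uniformly over bounded $a$,*

$$
\max_{\Theta\in\mathcal C}\sum_{k\ne l}a_{kl}\langle\theta_k-\theta_l,\chi_k\rangle\ge\frac c{\sqrt n}\sum_k\omega(\mathcal Cp_k(a))-o_P(1).
$$

**Lemma A.4 (Correcting a classifier).** *W.h.p., for every $r\in\mathbb R^n$ there is $\theta\in\mathbb R^d$ with*

$$
|\theta|+h_B(\theta)+\|X\theta-r\|_\infty\le C|r|/\sqrt n .
$$

*Consequently, if $\mathsf m_{il}(\Theta)\ge1-r_i$ for all $i,l$, with $r\geq0$ and $|r|\le\eta\sqrt n$, then some matrix within $C\eta$ of $\Theta$ has all margins at least $1-C\eta$.*

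**Lemma A.5 (Correcting a state).** *For $N,\epsilon>0$ there is $\eta>0$, independent of $d$, with the following property. Suppose a state has $\mathbb E|\Theta|^2\le N$ and, in each class, all margins at least $1-\eta$ with probability at least $1-\eta$. Then some state with $\mathbb E|\Theta|^2\le N+\epsilon$ has all margins at least one a.s.*

### A.2 Proof of Theorem 4.3

Part (a) follows from the next proposition. Part (b) then follows from Lemma 3.3. Here and in the other theorems, robust accuracy for $K=2$ is deferred to Section A.6.

**Proposition A.6.** *Fix $\lambda>0$. For any sequence of states with $\mathsf D_\lambda(\mathsf s)$ bounded, and any sequence of 1-Lipschitz functions $\psi$,*

$$
\min L_\lambda=\mathsf D_\lambda^*+o_P(1),\qquad \frac\lambda2\mathsf d_\psi(\mathsf s,\widehat\Theta_\lambda)^2\le\mathsf D_\lambda(\mathsf s)-\mathsf D_\lambda^*+o_P(1).
$$

*Proof.* Constants in this proof may depend on $\lambda$.

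**A dual certificate.** Put $t=\lceil\log n\rceil$ and $\gamma=t^{-1/4}$. Over matrices with rows in $\mathbb V$, let $(\Theta^*,V^*)$ minimize

$$
J(\Theta,V)=\frac1n\sum_i\max_{z\in B}\ell_{y_i}(V_i+\Theta^\top z)+\frac\lambda2|\Theta|^2+\frac{|X\Theta-V|^2}{2\gamma n}.
$$

Call the minimum $J^*$, and set $U=(X\Theta^*-V^*)/\gamma$. Since $J^*\le J(0,0)$, we have $|X\Theta^*-V^*|^2\le C\gamma n$. The quantities $|\Theta^*|$, $|V^*|/\sqrt n$ and, by (A.1), $\mathrm{rad}(\Theta^{*\top}B)$ are bounded. Therefore

$$
J^*\le\min L_\lambda\le L_\lambda(\Theta^*)\le J^*+C\sqrt\gamma,\tag{A.3}
$$

and strong convexity gives $|\Theta^*-\widehat\Theta_\lambda|=o(1)$.

The subdifferential of a maximum over a compact set is the convex hull of the active subdifferentials. So there are measurably chosen laws $\nu_i$ on pairs $(u,z)$, where $z$ attains the $i$th maximum and $u\in\partial\ell_{y_i}(V_i^*+\Theta^{*\top}z)$, such that

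$$
U_i=\int u\,d\nu_i,\qquad \frac{X^\top U}n+Y=-\lambda\Theta^*,\qquad Y=\frac1n\sum_i\int zu^\top d\nu_i.\tag{A.4}
$$

Let $\nu^k$ be the law of $u$ when $i$ is uniform in class $k$. Its second moment is bounded by Assumption 1, so $|U|^2\le Cn$. Write $\ell_k^*$ for the convex conjugate. Fenchel's equality and (A.4) give

$$
J^*=-\sum_k\frac{n_k}n\int\ell_k^*\,d\nu^k-\frac\lambda2|\Theta^*|^2-\frac{\gamma|U|^2}{2n}.\tag{A.5}
$$

**Few queries suffice.** Run $t$ proximal gradient steps from zero in the variables $(\Theta,V/\sqrt n)$, with the last term of $J$ as the smooth part. Its gradient is $C/\gamma$-Lipschitz, and the proximal step does not use $X$.

For a $\Lambda$-Lipschitz gradient, this method has objective error at most $\Lambda|x^*|^2/(2t)$, where $x^*$ is the minimizer [BT, Theorem 3.1]. Here the error is at most $C/(\gamma t)$. On the other hand, writing $U^t=(X\Theta^t-V^t)/\gamma$, the two quadratic terms give

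$$
J(\Theta^t,V^t)-J^*\ge\frac\lambda2|\Theta^t-\Theta^*|^2+\frac\gamma{2n}|U^t-U|^2 .
$$

Hence $|\Theta^t-\Theta^*|+|U^t-U|/\sqrt n=o(1)$.

Also query the final iterates, and apply Lemma A.1 with $T=K(t+1)$. Let $U^{(k)}$ be the class-$k$ block of $U$, and define the $T\times K$ matrices

$$
a_k=E_k^\top\Sigma_k^{1/2}\Theta^*,\quad b_k=\frac{F_k^\top U^{(k)}}{\sqrt{n_k}},\quad\alpha_k=\frac{H_k^\top E_ka_k}{\sqrt{n_k}},\quad\beta_k=\frac{G_k^\top F_kb_k}{\sqrt{n_k}} .
$$

W.h.p. $\|G_k\|,\|H_k\|\le C\sqrt n$ and $|N_k|\le T^2$. On this event the four matrices are bounded and, up to $o(1)$ in Frobenius norm,

$$
\begin{aligned}
\Sigma_k^{1/2}\Theta^*&\approx E_ka_k, &\qquad \frac{Z_k\Sigma_k^{1/2}\Theta^*}{\sqrt{n_k}}&\approx\frac{G_ka_k}{\sqrt{n_k}}+F_k\alpha_k,\\
\frac{U^{(k)}}{\sqrt{n_k}}&\approx F_kb_k, & \frac{Z_k^\top U^{(k)}}{n_k}&\approx\frac{H_kb_k}{\sqrt{n_k}}+E_k\beta_k .
\end{aligned}\tag{A.6}
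$$

**Conditioning.** Suppose that, along a subsequence, one of the claims fails by a fixed amount on events of probability bounded below. Intersect these events with the high-probability events above.

The range of $(a_k,b_k,\alpha_k,\beta_k)_k$ can be covered by $e^{O(\log^2n)}$ cells of diameter $1/n$. The quantities

$$
J^*,\qquad \Theta^{*\top}\mu_k,\qquad \psi(\Theta^*)-\psi(0),\qquad \Theta^{*\top}B,\qquad \nu^k
$$

lie in a fixed compact metric space, where we use the Hausdorff distance for the body and $W_1$ for the laws. This space can be covered by $n$ cells of diameter $o(1)$.

So there is a sub-event $\mathcal E$ of probability $e^{-o(n)}$ on which all these quantities are deterministic up to $o(1)$. From now on we condition on $\mathcal E$, and $a_k,b_k,\alpha_k,\beta_k,J^*$ denote those deterministic values.

Talagrand's inequality [Tal] states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian law. The conditional law of $(G_k,H_k)_k$ has relative entropy at most $\log(1/\mathbb P(\mathcal E))=o(n)$. We can thus couple it with exactly standard, mutually independent Gaussian matrices at mean squared distance $o(n)$. We replace $G_k,H_k$ by these. Then (A.6) and the formulas for $\alpha_k,\beta_k$ hold with errors $o(1)$ in $L^2$.

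For class $k$, draw $i$ uniformly in that class and then draw $u_k$ from the $u$-marginal of $\nu_i$. Let $\tilde g_k$ and $f_k$ be row $i$ of $G_k$ and of $\sqrt{n_k}F_k$. Then $\tilde g_k$ is standard Gaussian and $\mathbb Ef_kf_k^\top=I$. Moreover,

$$
\Theta^{*\top}x_i\approx\mathbb E\Theta^{*\top}\mu_k+a_k^\top\tilde g_k+\alpha_k^\top f_k,\qquad U_i\approx b_k^\top f_k,\qquad\mathbb E\tilde g_ku_k^\top\approx\beta_k.\tag{A.7}
$$

**A state that attains $J^*$.** Take polar decompositions $a_k=O_k(a_k^\top a_k)^{1/2}$ and $\alpha_k=O_k'(\alpha_k^\top\alpha_k)^{1/2}$, where $O_k,O_k'$ have orthonormal columns. Consider the state with weight matrix $\Theta^*$, Gaussian matrices $H_kO_k'$, and pairs $(O_k^\top\tilde g_k,\ O_k'^\top f_k)$.

It has $Q_k\approx a_k^\top a_k$ and $M_k\approx(\alpha_k^\top\alpha_k)^{1/2}$. By (A.7), its logits are within $o(1)$ of $\Theta^{*\top}x_i$ in $L^2$. Its attack body is within $o(1)$ of $\Theta^{*\top}B$. Thus (A.3) gives

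$$
\mathsf D_\lambda^*\le J^*+o(1).\tag{A.8}
$$

**No state does better.** Take any sequence of states with bounded objective, and mark their variables with primes.

Given matrices $\Gamma_k\in\mathbb R^{T\times T'}$ of operator norm at most one, couple $H_k$ and $H_k'$ as jointly Gaussian matrices with row cross-covariance $\Gamma_k$, independently over rows and over $k$. Generate the other variables on each side conditionally independently, given that side's Gaussian matrices. Define

$$
\Lambda_k=\mathbb E\big[E_k^\top\Sigma_k^{1/2}\Theta'\big](Q_k')^{-1/2},
$$

using the pseudoinverse. By Cauchy–Schwarz, $\|\Lambda_k\|\le1$.

On a second probability space, couple $\tilde g_k$ and $g_k'$ with cross-covariance $\Lambda_k$, and again generate the other variables conditionally independently. The matrix $\mathbb Ef_kw_k'^\top$ has operator norm at most one.

The map $(\Gamma_k)\mapsto(\mathbb Ef_kw_k'^\top)$ is continuous. Indeed, the correlation of two $L^2$ functions of standard Gaussians is continuous in the cross-covariance, by approximation with bounded continuous functions. Brouwer's theorem gives a fixed point, which we now use.

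By (A.6) in the first coupling and (A.7) in the second, both

$$
\mathbb E\Big\langle\frac1{n_k}\sum_{i:\,y_i=k}x_iU_i^\top,\Theta'\Big\rangle\qquad\text{and}\qquad\mathbb E\langle u_k,v_k'\rangle
$$

equal

$$
\langle\mathbb Eu_k,m_k'\rangle+\langle b_k,\Gamma_kM_k'^\top\rangle+\langle\beta_k,\Lambda_k(Q_k')^{1/2}\rangle+o(1).
$$

For the second quantity, we first replace $u_k$ by its conditional mean $U_i$.

For the attack term, $\langle Y,\Theta'\rangle\le\sum_k(n_k/n)\int h_B(\Theta'u)\,d\nu^k$. The integrand has Lipschitz constant at most $\sum_lh_B(\Theta'e_l)$, whose mean is bounded. Each $\nu^k$ is within $o(1)$ of the law of $u_k$ in $W_1$. Hence

$$
\mathbb E\langle Y,\Theta'\rangle\le\sum_k\pi_k\mathbb Eh'(u_k)+o(1).
$$

Fenchel's inequality gives $\max_{\zeta\in\mathcal A'}\ell_k(v+\zeta)\ge\langle u,v\rangle+h'(u)-\ell_k^*(u)$. Combining these facts with (A.4) and (A.5),

$$
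\begin{aligned}
\mathsf D_\lambda(\mathsf s')&\ge-\lambda\mathbb E\langle\Theta^*,\Theta'\rangle-\sum_k\pi_k\mathbb E\ell_k^*(u_k)+\frac\lambda2\mathbb E|\Theta'|^2-o(1)\\
&\ge J^*+\frac\lambda2\mathbb E|\Theta'-\Theta^*|^2-o(1).
\end{aligned}\tag{A.9}
$$

Apply (A.9) to near-optimal states. With (A.8) and (A.3), this gives $\min L_\lambda=\mathsf D_\lambda^*+o(1)$ on $\mathcal E$.

Now apply it to $\mathsf s$. Since $\psi(\Theta^*)$ is constant up to $o(1)$ on $\mathcal E$, we have there $\mathsf d_\psi(\mathsf s,\widehat\Theta_\lambda)^2\le\mathbb E|\Theta'-\Theta^*|^2+o(1)$. So both claims hold on $\mathcal E$, which contradicts its choice. ∎

### A.3 Proofs of Theorems 4.1(a) and 4.2

**Lemma A.7.** *Suppose that, along a subsequence and with probability bounded below, some $\Theta$ with $|\Theta|^2\le N$ has average robust hinge loss $o(1)$. Then $\liminf\bar\kappa_d\ge N^{-1/2}$ along that subsequence.*

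*Proof.* For the hinge loss, Proposition A.6 gives $\mathsf D_\lambda^*\le\lambda N/2+o(1)$. A near-optimal state therefore has $\mathbb E|\Theta|^2\le N+o(1)$ and expected hinge loss at most $\lambda N$. By Markov's inequality, it satisfies the hypothesis of Lemma A.5 with $\eta=C\sqrt\lambda$. Let $\lambda\downarrow0$. ∎

Pass to a subsequence on which $\bar\kappa_d\to\kappa$. Lemma A.7 gives $\kappa_n\le\kappa+o_P(1)$, which settles the case $\kappa=0$.

Let $\kappa>0$ and $N=\kappa^{-2}$. Take states $\mathsf s$ as in Theorem 4.2, and use the squared hinge loss. Then $\mathsf D_\lambda(\mathsf s)=\lambda N/2+o(1)$. By Proposition A.6, $|\widehat\Theta_\lambda|^2\le N+o_P(1)$, and the average squared shortfall of the margins is at most $\lambda N$ w.h.p. For small $\lambda$, Lemma A.4 shows that the data are separable and

$$
|\widetilde\Theta|\le|\widehat\Theta_\lambda|+C\sqrt\lambda,
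$$

with $C$ independent of $\lambda$. Letting $\lambda\downarrow0$ proves Theorem 4.1(a).

We now know that $|\widetilde\Theta|^2=N+o_P(1)$. The same inequality gives $\min L_\lambda\ge\frac\lambda2(N-C\sqrt\lambda)$ w.h.p. Both $L_\lambda(\widetilde\Theta)$ and $\mathsf D_\lambda(\mathsf s)$ are asymptotically $\lambda N/2$. Strong convexity and Proposition A.6 yield

$$
|\widetilde\Theta-\widehat\Theta_\lambda|^2+\mathsf d_\psi(\mathsf s,\widehat\Theta_\lambda)^2\le C\sqrt\lambda\qquad\text{w.h.p.}
$$

Letting $\lambda\downarrow0$ shows that $\mathsf s$ predicts $\widetilde\Theta$. Theorem 4.2 follows from (A.2) and Lemma 3.3. ∎

### A.4 Proof of Theorem 4.1(b)

Call a sample *$\tau$-separable* if, for every set $S$ of at least two classes, some centered unit-norm matrix with columns indexed by $S$ satisfies

$$
\sum_{i:\,y_i\in S}\ \max_{l\in S\setminus\{y_i\}}(-\mathsf m_{il})_+\le\tau n .
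$$

A robustly separable sample is $0$-separable. So the next proposition, with $\delta_*^+<\delta'<\delta$, proves the theorem.

**Proposition A.8.** *Let $B$ be thick or $K=2$. Suppose that $\tau_d\to0$ and that, along a subsequence, the sample is $\tau_d$-separable with probability bounded below. Then $\liminf\bar\kappa_d(\delta')>0$ along that subsequence for every $\delta'<\delta$.*

*Proof.* We use induction on $K$. In this proof $X$ denotes a subsample with ratio $\delta'$ and the same class proportions. The other points are held out. Let

$$
\mathcal C=\Big\{\Theta:\ |\Theta|\le1,\ \sum_{i\in X}\max_l(-\mathsf m_{il}(\Theta))_+\le\tau_dn\Big\}.
$$

This set is convex, compact and independent of the held-out points. Work on the event of $\tau_d$-separability. Let $\Theta^\circ\in\mathcal C$ be the matrix for $S=[K]$, and put $\rho_{kl}=|\theta_k^\circ-\theta_l^\circ|$.

**The set $\mathcal C$ is wide.** For a fresh point $x$ of any class, $\mathbb E(-\langle\theta,x\rangle)_+\ge c|\theta|$. For $a$ in the probability simplex, the average of this function over the held-out points of class $k$ is $o(1)$ at $\theta=\Theta^\circ p_k(a)$. Lemma A.2, applied on a finite net of values of $a$, gives uniformly

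$$
\omega(\mathcal Cp_k(a))/\sqrt n\ge c|\Theta^\circ p_k(a)|-o_P(1).\tag{A.10}
$$

We also have

$$
|\Theta^\circ p_k(a)|\ge c\sum_la_{kl}\rho_{kl}-o_P(1).\tag{A.11}
$$

This is immediate for $K=2$. For thick $B$, note that the unit vectors with $\|\theta\|_1\le s\sqrt d$ have width at most $C\sqrt{sd}$, as one sees by splitting the Gaussian coordinates at level $s^{-1/2}$. For a small constant $s$, Lemma A.2 shows that all of them have average negative part at least $c$ on class $k$.

So either $\rho_{kl}=O(\tau_d)$ or $\|\theta_k^\circ-\theta_l^\circ\|_1\ge s\sqrt d\,\rho_{kl}$. In both cases,

$$
\langle\theta_k^\circ-\theta_l^\circ,\bar x_k\rangle\ge h_B(\theta_k^\circ-\theta_l^\circ)-o(1)\ge c\rho_{kl}-o(1).
$$

Summing with weights $a_{kl}$ and using $|\bar x_k|\le C$ proves (A.11).

**Width gives margin.** Combine (A.10), (A.11) and Lemma A.3(b), and apply the minimax theorem in $(a,\Theta)$. We obtain $\Theta\in\mathcal C$ with

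$$
\langle\theta_k-\theta_l,\chi_k\rangle\ge c\rho_{kl}-o_P(1)\qquad\text{for all }k\ne l .
$$

Fix a small $t>0$. On the sample $X'$ of Lemma A.3(a), this matrix satisfies

$$
\mathsf m_{il}(\Theta)\ge ct\rho_{y_il}-Ct^2-r_i,\qquad r_i\geq0,\quad\sum_ir_i\le\tau_dn.\tag{A.12}
$$

Since $\Theta^\circ$ is centered and has unit norm, there is a partition $[K]=S_1\cup S_2$ with $\rho_{kl}\ge c$ between the two parts. To find it, project the columns onto the direction of their largest difference and cut at the largest gap.

**Margins within the parts.** By induction and Theorem 4.1(a), w.h.p. the points of $X'$ in each $S_j$ are separated with margin one by a centered matrix of bounded norm. For a single class we use zero. Within a part, $h_B(\theta_k-\theta_l)\le\langle\theta_k-\theta_l,\bar x_k\rangle\le C$, so $h_B$ is bounded on every column.

Concatenate the two matrices. The margins of point $i$ against the other part are at least $-b_i-C$, for some $b$ with $|b|\le C\sqrt n$. Apply Lemma A.4 to the vector equal to $b_i$ on $S_1$ and $-b_i$ on $S_2$, and add the resulting $\theta$ to all columns in $S_1$. After centering, we obtain a matrix $\Theta^+$ of bounded norm. Its margins are at least $1$ within the parts and at least $-C$ between them.

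None of these constants depends on $t$. By (A.12) and superadditivity, the margins of $\Theta+t^{3/2}\Theta^+$ are at least

$$
t^{3/2}-Ct^2-r_i\ \ \text{within the parts},\qquad ct-Ct^{3/2}-r_i\ \ \text{between them}.
$$

For small $t$, both exceed $t^{3/2}/2-r_i$. After rescaling, $X'$ therefore has a classifier of bounded norm and robust hinge loss $o(1)$, with probability bounded below. Lemma A.7 completes the proof. ∎

### A.5 Proof of Theorem 4.4

Put $R_1=R_0+2$ and

$$
\mathcal D=\{\Theta:|\Theta|\le R_1,\ \mathrm{rad}(\Theta^\top B)\le C_1\}.
$$

By (A.1), we can fix $C_1$ so that w.h.p. $\mathcal D$ contains every $\Theta$ with $|\Theta|\le R_1$ and $L_0(\Theta)\le L_0(0)+1$. Let

$$
P=\min_{\mathcal D}L_0,\qquad\mathcal T_\tau=\{\Theta\in\mathcal D:L_0(\Theta)\le P+\tau\}.
$$

The value $P$ is $C/\sqrt n$-Lipschitz in the $Z_k$, so $P=\mathbb EP+o_P(1)$.

**Lemma A.9.** *For each fixed $\tau>0$, w.h.p. $\max_l\omega(\mathcal T_\tau e_l)\le C\sqrt{\tau n}$, where $C$ does not depend on $\tau$.*

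*Proof.* The claim is trivial for $\tau\ge1$. Otherwise take $t=\sqrt\tau$, and let $L_0^t$ be the loss on $X^t$. Lemma A.3(a) and the concentration of $P$ give $\min_{\mathcal D}L_0^t\ge P-Ct^2$ w.h.p.

The slopes of a regular loss in each difference $v_k-v_l$ lie in $[-C,0]$. By strict convexity, they are bounded away from zero on compact sets. For every $\Theta\in\mathcal D$, at least half the points of each class have bounded logits under all attacks. Therefore

$$
L_0^t(\Theta)\le L_0(\Theta)-t\min_{c\le a_{kl}\le C}\sum_{k\neq l}a_{kl}\langle\theta_k-\theta_l,\chi_k\rangle .
$$

So the minimum on the right is at most $C\sqrt\tau$ for all $\Theta\in\mathcal T_\tau$. By the minimax theorem and Lemma A.3(b), some $a$ in this box satisfies $\omega(\mathcal T_\tau p_k(a))\le C\sqrt{\tau n}$ for every $k$.

The vectors $p_k(a)$ span $\mathbb V$. Indeed, if $v$ is orthogonal to all of them, the equation for a largest coordinate of $v$ forces all coordinates to be equal. By compactness of the box, each $\Pi e_l$ is a combination of the $p_k(a)$ with bounded coefficients. Subadditivity of width proves the claim. ∎

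**Lemma A.10.** *For each small $r>0$ there is $\tau\in(0,1)$ such that the following holds w.h.p. Suppose $|\Theta_0|\le R_0+1$, $L_0(\Theta_0)\le P+\tau$, and, for some $j,k$,*

$$
\min_{l\ne k}\langle\Theta_0(e_k-e_l),\mu_j\rangle\ge c_0/2 .
$$

*Then $\{L_0\le L_0(\Theta_0)\}$ lies within distance $r$ of $\Theta_0$.*

*Proof.* It suffices to treat one pair $j,k$, with $\mu_j\ne0$. Let $\mathcal D'$ be the subset of $\mathcal D$ on which the displayed minimum is at least $c_0/4$.

**Setting aside confident points.** Put $b=\mu_j/|\Sigma_k^{-1/2}\mu_j|$. Write the points of class $k$ as

$$
x_i=\mu_k+\xi_ib+x_i^\perp,
$$

with independent $\xi_i\sim\mathsf N(0,1)$ and $x_i^\perp\sim\mathsf N(0,\Sigma_k-bb^\top)$. For a large constant $R$, let $S$ consist of those with $R\le\xi_i\le2R$. Then $|S|/n$ converges in probability to some $\eta=\eta(R)>0$. Below, $c$ and $C$ do not depend on $R$.

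For $\Theta\in\mathcal D'$ and $i\in S$, every robust margin is at least $cR-C-2|\Theta^\top x_i^\perp|$. Distinguish whether or not $|\Theta^\top x_i^\perp|\le cR/4$. Regularity then bounds the robust loss of point $i$ by

$$
\epsilon_R\big(1+|\Theta^\top x_i^\perp|^2\big),\qquad\text{where }\epsilon_R\to0\text{ as }R\to\infty.
$$

Take $\tau\le\epsilon_R\eta$. Let $L^-$ be $L_0$ with the terms in $S$ deleted, and define

$$
\mathcal C=\{\Theta\in\mathcal D':L^-(\Theta)\le\mathbb EP+2\tau\},\qquad W=\max_l\omega(\mathcal Ce_l).
$$

W.h.p. $\mathcal C$ contains $\mathcal T_\tau\cap\mathcal D'$, so we may assume it is nonempty. It does not depend on $(x_i^\perp)_{i\in S}$. Condition on everything else.

The second bound of Lemma A.2 gives $\mathcal C\subset\mathcal T_{\tau'}$ w.h.p., where $\tau'=C\epsilon_R(\eta+W^2/n)$. Apply Lemma A.9 at the finitely many relevant dyadic multiples of $\epsilon_R\eta$. This gives $W^2\le C\epsilon_R(\eta n+W^2)$, and hence, for large $R$,

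$$
W^2\le C\epsilon_R\,\eta n.\tag{A.13}
$$

**These points distinguish near-minimizers.** Suppose the conclusion fails. By convexity, some $\Theta$ satisfies $|\Theta-\Theta_0|=r$ and $L_0(\Theta)\le L_0(\Theta_0)$. For small $r$, both matrices lie in $\mathcal T_\tau\cap\mathcal D'\subset\mathcal C$. Some column $\theta$ of $\Theta-\Theta_0$ has $\theta^\top\Sigma_k\theta\ge cr^2$.

Let $\phi(x)=\min\{1,(|x|-2C_1-1)_+\}$. For $i\in S$, either $\langle\theta,x_i\rangle$ has conditional variance at least $cr^2/2$, or $\langle\theta,b\rangle^2\ge cr^2/2$. In the second case its conditional mean has absolute value at least $c'rR-C$. For large $R$, both cases give

$$
\mathbb E\,\phi(\langle\theta,x_i\rangle)\ge p(r)>0,
$$

where $\theta$ is held fixed and $p(r)$ does not depend on $R$.

By Lemma A.2 and (A.13), the average over $S$ differs from its mean by at most $C\sqrt{\epsilon_R}+o_P(1)$, uniformly over column differences from $\mathcal C$. Fix $R$ so that this is below $p(r)/2$. Then at least $p(r)\eta n/3$ points satisfy

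$$
|(\Theta-\Theta_0)^\top(x_i+z)|\ge1\qquad\text{for every }z\in B.
$$

Since $\|X\|\le C\sqrt n$, half of these points have attacked logits, under both matrices, bounded by a constant that depends on $p(r)\eta$ but not on $\tau$. At each such point, apply strict convexity with the attack that is optimal for the midpoint. Apply convexity at all other points. We obtain

$$
L_0\big((\Theta+\Theta_0)/2\big)\le P+\tau-c_1,
$$

where $c_1>0$ does not depend on $\tau$. Choosing $\tau<c_1$ contradicts the definition of $P$. ∎

By Theorem 4.3 and (4.1), $\widehat\Theta_\lambda$ satisfies the norm and mean conditions of Lemma A.10 w.h.p. It also satisfies $L_0(\widehat\Theta_\lambda)\le P+\lambda R_1^2/2$. For small $\lambda$, its sublevel set therefore lies within distance $r$ of it. So minimizers exist, and all of them lie in that ball. This proves (a). Part (b) follows from Theorem 4.3 and the uniform continuity of (2.1).

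For (c), apply Proposition A.8 to each edge of the graph. By a diagonal argument, there is a fixed $\tau>0$ such that, with probability at least $1/2$ for large $d$, none of these two-class samples is $\tau$-separable. On this event, homogeneity and Assumption 1 give

$$
L_0(\Theta)\ge c\sum_{\text{edges }kl}|\theta_k-\theta_l|\ge c'|\Theta|\qquad\text{for all }\Theta.
$$

Thus $|\widehat\Theta_\lambda|\le L_0(0)/c'$ there. Theorem 4.3(a) transfers this bound to $\mathsf s_\lambda$, up to $o(1)$. ∎

### A.6 Robust accuracy for two classes

Let $K=2$, with $B$ and $q$ arbitrary. Put $\rho(\Theta)=h_B(\theta_1-\theta_2)$, and let $\bar\rho=h(e_1-e_2)$ for the state. Let $\widehat\Theta$ be the ridge estimator with a regular loss, or the max-margin estimator. It remains to show that $\rho(\widehat\Theta)-\bar\rho\to0$ in probability.

We first note that neither the estimator nor a near-optimal state can be moved by $o(1)$ so as to lower $\rho$, respectively $\bar\rho$, by a constant. For a state, the move is measured in $L^2$.

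Consider a regular loss. If $\Theta,\Theta'$ have bounded norms and $\rho(\Theta')\le\rho(\Theta)\le C$, then half the margins are bounded, so

$$
L_\lambda(\Theta')\le L_\lambda(\Theta)+C|\Theta-\Theta'|-c\big(\rho(\Theta)-\rho(\Theta')\big).\tag{A.14}
$$

The same reasoning applies to $\mathsf D_\lambda$, because an $o(1)$ change in a state's $\Theta$ changes its logits by $o(1)$ in $L^2$. In the max-margin problem, such a move would raise all margins by a constant, up to an error $o(1)$ in mean square. Rescaling and applying Lemma A.4 or A.5 would contradict optimality.

Now fix $\eta>0$, and let $\psi$ be the distance to $\{\rho\le\bar\rho+\eta\}$. By Markov's inequality, $\psi(\Theta)=0$ with probability bounded below under the state. Prediction gives $\psi(\widehat\Theta)=o_P(1)$. Hence $\rho(\widehat\Theta)\le\bar\rho+2\eta$ w.h.p.

Next suppose $\rho(\widehat\Theta)\le\bar\rho-\eta$ with nonvanishing probability, and let $\psi$ be the distance to $\{\rho\le\bar\rho-\eta\}$. Prediction gives $\mathbb E\psi(\Theta)^2\to0$ along a subsequence. Projecting the state's $\Theta$ onto this set is then a move of the excluded kind. This proves the claim.

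Finally, in Theorem 4.4 both $\widehat\Theta_0$ and $\widehat\Theta_\lambda$ are within $C\lambda$ of optimal for $L_0$. So (A.14) gives $|\rho(\widehat\Theta_0)-\rho(\widehat\Theta_\lambda)|\le C(|\widehat\Theta_0-\widehat\Theta_\lambda|+\lambda)$, which completes that case. ∎

## Appendix B. Proofs for the special cases

### B.1 Proof of Corollary 5.1

Given a state, choose a uniform row index. Let $\vartheta$, $\mathsf a^{(d)}$ and $\eta_k$ be that row of $\sqrt d\,\Theta$, of $\sqrt d[\mu_1,\dots,\mu_K]$ and of $H_k$. The stated formulas then hold exactly, with $\mathsf a^{(d)}$ in place of $\mathsf a$. Conversely, any such joint law gives a state, by drawing the rows independently from their conditional laws.

Replacing $\mathsf a^{(d)}$ by $\mathsf a$, or the reverse, along an optimal coupling changes only the $m_k$. The change is $o(1)\|\vartheta\|_{L^2}$. Hence optimal values converge, and near-optimal states transfer in both directions, after rescaling by $1+o(1)$ in the margin problem.

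For (5.1), use the scalar coordinate $\vartheta=\vartheta_1-\vartheta_2$. Margins at least $\kappa$ are attainable exactly when both $|M_k|^2$ are at least

$$
\mathbb E\big(\kappa+\varepsilon\|\vartheta\|_{L^q}-\mathbb E\,\mathsf a_1\vartheta+\|\vartheta\|_{L^2}\,g\big)_+^2 .
$$

A rotation of $(\eta_1,\eta_2)$ makes the two norms equal while preserving $\sum_k\pi_k|M_k|^2=|\mathbb E\vartheta(\eta_1,\eta_2)|^2/\delta$. Let $\eta$ be the Gaussian coordinate in the direction of this correlation, and let $\kappa\downarrow0$. ∎

### B.2 Proof of Corollary 5.2

Use the exact row representation above, with $q=2$ and $\mathsf a=\mathsf a^{(d)}$. Then $\mathbb E\,\mathsf a\mathsf a^\top=V^2\Pi$. Let $D(t)$ be the denominator in (1.1).

Suppose $\delta D(t)<(K-1)(1-t^2)$. Let $W_k$ be the displacement that projects $tV\Pi e_k+\Pi g_k$ onto $\{v:v_k-v_l\ge\sqrt2\varepsilon+\kappa\ \ \forall l\ne k\}$, and put $\Omega_k=\mathbb EW_kW_k^\top$. By symmetry, $K^{-1}\sum_k\Omega_k$ is a multiple of $\Pi$. Its trace tends to $D(t)$ as $\kappa\downarrow0$.

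For small $\kappa>0$, we can therefore add independent Gaussian noise to

$$
t\mathsf a/V+\sqrt{\delta/K}\sum_k\Omega_k^{1/2}\eta_k
$$

to obtain $\vartheta$ with $Q_k=\Pi$. Then $m_k=tV\Pi e_k$, $M_k=\Omega_k^{1/2}$ and $h(e_k-e_l)=\sqrt2\varepsilon$. Taking $w_k=\Omega_k^{-1/2}W_k$ gives margins at least $\kappa$. So $\liminf\bar\kappa_d(\delta)>0$.

Conversely, suppose $\bar\kappa_d(\delta)$ is bounded below along a subsequence, and take the states of Theorem 4.2. Every permutation of the classes is induced by an orthogonal map of $\mathbb R^d$. The parameters of $\widetilde\Theta$ thus have a permutation-invariant law, and by Theorem 4.2 they concentrate. Along a further subsequence, it follows that $Q_k\to\sigma^2\Pi$ and $m_k\to\sigma tV\Pi e_k$ for some $\sigma>0$ and $t$.

The margin constraints give $|M_k|^2\ge\mathbb E|M_kw_k|^2\ge\sigma^2D(t)-o(1)$. Bessel's inequality for the projection of $\vartheta$ onto $\mathsf a$ and the $\eta_k$ then gives

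$$
(K-1)\sigma^2\ge(K-1)\sigma^2t^2+\delta\sigma^2D(t).
$$

Hence $\delta$ is at most (1.1). ∎

## Appendix C. Proofs of technical lemmas

### C.1 Proof of Lemma A.1

Orthonormalize each family of queries, and pad it to length $T$. Drop the index $k$. Let $P_E,P_F$ project onto the earlier right and left queries. Given the past, the unrevealed block $(I-P_F)Z(I-P_E)$ is standard Gaussian on the complementary subspaces, independently over classes.

At a right query $e_t$ or a left query $f_s$, set respectively

$$
g_t=(I-P_F)Ze_t+P_F\xi,\qquad h_s=(I-P_E)Z^\top f_s+P_E\xi',
$$

with fresh standard Gaussian vectors $\xi,\xi'$. Each new vector is standard Gaussian and independent of the past.

Put $N_{st}=f_s^\top g_t$ if $f_s$ precedes $e_t$, and $N_{st}=h_s^\top e_t$ otherwise. Each entry is standard Gaussian. If $f_s$ precedes $e_t$, then $f_s^\top Ze_t=h_s^\top e_t$. Hence

$$
Ze_t=g_t+\sum_sf_s(h_s^\top e_t-N_{st}).
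$$

This is the first identity, and the second is symmetric. ∎

### C.2 Proof of Lemma A.2

We use standard inequalities from [LT]. By symmetrization and contraction, the mean of the first supremum is at most

$$
\frac Cm\,\mathbb E\sup_{\theta\in A}\Big|\Big\langle\theta,\sum_i\sigma_i\xi_i\Big\rangle\Big|,
$$

where the $\sigma_i$ are independent signs. By the Sudakov–Fernique inequality, this is at most $C\omega(A)/\sqrt m+O(m^{-1/2})$.

By Chevet's inequality, the square root of the second supremum has mean at most $C(\mathrm{rad}(A)+\omega(A)/\sqrt m)$. Both the first supremum and this square root are $O(m^{-1/2})$-Lipschitz in the underlying standard Gaussians, so they concentrate. ∎

### C.3 Proof of Lemma A.3

In $X^t$, the empirical mean of class $k$ has law $\mathsf N(\mu_k,(1+t^2)\Sigma_k/n_k)$ and is independent of the residuals. Divide its deviation from $\mu_k$ by $\sqrt{1+t^2}$ and keep the residuals. This gives $X'$. The deviation has bounded norm w.h.p., which proves (a).

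For (b), the left side is $\max_{\mathcal C}\sum_k\langle\Theta p_k(a),\chi_k\rangle$. Given $X$, it is $C/\sqrt n$-Lipschitz in the standard Gaussians that define the $\chi_k$, so it concentrates. By Jensen's inequality, its mean is at least $\mathbb E\max_{\mathcal C}\langle\Theta p_k(a),\chi_k\rangle$ for each $k$. By Sudakov–Fernique, this is at least $c\,\omega(\mathcal Cp_k(a))/\sqrt n$. Average over $k$. Both sides of (b) are $C$-Lipschitz in $a$ w.h.p., so a finite net gives uniformity. ∎

### C.4 Proof of Lemma A.4

This is a Kashin-type estimate. We show that w.h.p.

$$
\sqrt n\,|\alpha|\le C\big(\|X^\top\alpha\|_1/\sqrt d+\|\alpha\|_1\big)\qquad\text{for all }\alpha\in\mathbb R^n.\tag{C.1}
$$

The means contribute at most $C\|\alpha\|_1$, so we may take them to be zero.

For a fixed unit vector $\alpha$, Gaussian concentration gives $\|X^\top\alpha\|_1\ge cd$ with probability at least $1-e^{-cd}$. For a small constant $s$, a union bound over a net, together with $\|X\|\le C\sqrt n$, extends this to all unit vectors with at most $\lceil sn\rceil$ nonzero entries.

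For general $\alpha$, let $\alpha'$ keep its $\lceil sn\rceil$ largest entries. Then $|\alpha-\alpha'|\le\|\alpha\|_1/\sqrt{sn}$ and

$$
c\sqrt n|\alpha'|\le\|X^\top\alpha\|_1/\sqrt d+C\sqrt n|\alpha-\alpha'|.
$$

This proves (C.1).

In terms of support functions, (C.1) says that the Euclidean ball of radius $\sqrt n$ is contained in

$$
\{X\theta+e:\ \sqrt d\|\theta\|_\infty\le C,\ \|e\|_\infty\le C\}.
$$

Both $|\theta|$ and $h_B(\theta)$ are at most $C\sqrt d\|\theta\|_\infty$, which proves the first claim. For the second, apply the first to $(r_i\mathbf 1\{y_i=k\})_i$ for each $k$, add the result to column $k$, and center. ∎

### C.5 Proof of Lemma A.5

Take a small $s>0$ and $\eta=s^{12}$. The hypothesis and (A.2) bound all parameters of the state. Append fresh standard Gaussian blocks $H_k^+\in\mathbb R^{d\times K}$ to the $H_k$, and put

$$
\Theta^+=\Theta+\frac s{\sqrt d}\sum_k\mathrm{sign}(H_k^+)\,\Pi .
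$$

This leaves $m_k$ unchanged. It adds $O(s^2)$ to $\mathbb E|\Theta|^2$, a multiple $O(s^2)$ of $\Pi$ to $Q_k$, and at most $Cs$ to each $h(e_k-e_l)$. The matrix $M_k$ becomes $[M_k,\ sc_k\Pi]$, where

$$
c_k=\sqrt{2/\pi}\ \frac{\mathrm{tr}\,\Sigma_k^{1/2}}{d\sqrt{\pi_k\delta}}\ge c .
$$

Realize the new Gaussian part of the logits as the old one plus an independent term $O(s)\Pi g'$, with $g'$ standard Gaussian.

Let $A_k$ be the event that some margin in class $k$ is below $1-\eta$. Take

$$
w_k^+=\big(\sqrt{1-s^3}\,w_k\mathbf 1_{A_k^c},\ w_k''\big).
$$

By Cauchy–Schwarz, $\mathbb Ew_k^+w_k^{+\top}\preceq I$ whenever $\mathbb E|w_k''|^2\le s^3$.

First set $w_k''=0$, and let $\rho_k\geq0$ be the amount by which the smallest margin falls short of $1-2\sqrt s$. For small $s$,

$$
\rho_k\le(Cs|g'|-\sqrt s)_++Cs^3|M_kw_k|+C(1+|g_k|+|g'|)\mathbf 1_{A_k}.
$$

Hence $\|\rho_k\|_{L^2}\le Cs^3$. Now take $w_k''=\rho_ke_k/(sc_k)$. Its second moment is at most $Cs^4\le s^3$, and it raises every margin of class $k$ by $\rho_k$.

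All margins are now at least $1-2\sqrt s$. Divide $\Theta^+$ by this number and take $s$ small enough. ∎
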